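\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{hyp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\lo}{\underline{D}}
\newcommand{\up}{\overline{D}}

\title{What Does a Randomly Assigned First Difference Identify?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-period panels in which the treatment change $\Delta D$ is as good as random, the baseline treatment $D_1$ need not be, and effects vary across units and over time. Arga\~naraz, de Chaisemartin and Lei showed that the first-difference regression can then be biased. We find all the weights it can put on the effects, and deduce sharp bounds on its bias and a necessary and sufficient condition for it to be weakly causal. We then consider all functionals of the data. For every distribution of bounded treatments, we compute the smallest achievable worst-case bias and determine whether any weakly causal estimand exists. When none does, the same data can come from a population whose effects are all positive and from one whose effects are all negative. This happens whenever $D_1$ varies and is independent of $\Delta D$.
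\end{abstract}

\section{Introduction}

A researcher observes a treatment $D_t$ and an outcome $Y_t$ at two dates, and believes that the change $\Delta D$ is as good as randomly assigned. Each unit has its own treatment effects, $S_1$ at date one and $S_2$ at date two. Let $\beta$ be the slope of the first-difference (FD) regression of $\Delta Y$ on $\Delta D$. Theorem 1 of \citet{ACL}, henceforth ACL, shows that
\begin{equation}\label{eq:acl}
\beta=E(S_2)+\frac{cov(\Delta D,\Delta S\, D_1)}{V(\Delta D)}.
\end{equation}
It also shows that if the whole path $(D_1,D_2)$ is random, then $\beta=\bar\omega E(S_1)+(1-\bar\omega)E(S_2)$, where $\bar\omega=-cov(\Delta D,D_1)/V(\Delta D)$ may fall outside $[0,1]$. The bias in \eqref{eq:acl} involves an unobserved joint distribution. So the formula does not say how large the bias can be, when $\beta$ is an average of effects nonetheless, or whether another estimand would do better. This paper answers those three questions under the assumption used for \eqref{eq:acl}.

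\medskip
A small example shows that the answers cannot be read from $\bar\omega$. Let $\Delta D$ be a fair coin on $\{0,1\}$, and let untreated outcomes be constant. Half of the units, drawn independently of $\Delta D$, display momentum: they have $D_1=\Delta D$, and their effects are $(S_1,S_2)=(5,1)$. The others catch up: they have $D_1=1-\Delta D$, and their effects are $(1,5)$. Then $\Delta D$ is independent of the effects. It is also independent of $D_1$, so $\bar\omega=0$. The average effect is $3$ at both dates. But $\Delta Y=S_2D_2-S_1D_1$ has mean $2$ when $\Delta D=0$ and mean $1$ when $\Delta D=1$, so $\beta=-1$.

\medskip
Our first result explains this. In $\beta$, each unit's two effects receive weights $\omega$ and $1-\omega$, and $\bar\omega$ is only the mean of $\omega$. Theorem \ref{thm:weights} describes all the possible distributions of $\omega$ through one identified function, an average of conditional quantiles of $D_1$ given $\Delta D$. It contains both parts of ACL's theorem, and covers every regression that instruments $\Delta D$ by a function of itself.

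\medskip
Our two main results concern arbitrary functionals of the distribution of the data. Random assignment restricts entire distributions, so quantiles or higher moments of the outcome might be expected to succeed where means fail. In the worst case they do not. Suppose that treatments are bounded. If no unit's effect changes by more than $\sigma$, Theorem \ref{thm:minimax} shows that the smallest worst-case bias of any estimand of $E(S_2)$ is exactly $\sigma\kappa$, where $\kappa$ is the value of a convex program in three variables. Theorem \ref{thm:exist} gives a necessary and sufficient condition for the existence of a weakly causal estimand, meaning one that always lies within the range of the effects. If the condition holds, we give such an estimand. If it fails, we construct two populations with exactly the same observable distribution, one with all effects at least $1$ and the other with all effects at most $-1$. These results require no smoothness, overlap or support condition beyond boundedness.

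\subsection*{Examples}

With a binary treatment, $\beta$ is always weakly causal. ACL obtain this with random paths, and we show that a random first difference is enough. If $D_1$ varies and is independent of $\Delta D$, the balancing test recommended by ACL detects nothing, and yet no estimand is weakly causal when treatments are bounded. This is compatible with their observation that $\beta=E(S_2)$ when $\Delta D$ is independent of $D_1$ and the unobservables \emph{jointly}, as in an experiment run after $D_1$ is realized. It shows that the two separate independence conditions cannot replace the joint one.

\subsection*{Related literature}

The closest paper is ACL. Their remedy, controlling for $E(\Delta D|D_1)$, relies on random assignment conditional on $D_1$, which is a different assumption. \citet{Huber} gives structural models for identification from treatment changes. In one of them, $\Delta D$ is independent of the outcome's unobservables, but conditioning on $D_1$ destroys that independence. This is a reason to study the unconditional assumption by itself. Both papers analyze particular estimands, whereas we characterize what all estimands can achieve. \citet{dCDH} study negative weights under parallel trends, and \citet{AI}, \citet{AILL} and \citet{BH} give design-based justifications of regressions. The term ``weakly causal'' comes from \citet{BBMT}.

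\medskip
Our setting is a random coefficient model with an endogenous regressor, $D_1$. \citet{HHM} show that mean coefficients can fail to be identified in a triangular model with random coefficients. \citet{CG} express sharp bounds in general instrumental-variable models as infinite-dimensional transport problems, for a given distribution of the data. We instead fix the distribution of the treatments and solve for the worst case over outcomes.

\medskip
Several of our tools are classical. That comonotone sums are largest in the convex order is due to \citet{MN}. Lemma \ref{lem:select} is the trimming bound of \citet{HM}. Bounding $|\Delta S|$ is a bounded-variation assumption in the spirit of \citet{MP}. The duality between worst-case bias and a hardest pair of models comes from optimal recovery \citep[see][]{Donoho}. Here, that duality only delivers two models with the same regression function. The main new step is Lemma \ref{lem:sym}, which makes their entire observable distributions equal without changing the distributions of their effects.

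\section{Set-up}

\paragraph{Potential outcomes and assignment.} Let $Y_t(d)$ be a unit's potential outcome at date $t\in\{1,2\}$, and let $Y_t=Y_t(D_t)$. Write
$$X=\Delta D,\qquad U=Y_2(0)-Y_1(0),\qquad A=(U,S_1,S_2).$$
We maintain Assumptions 2 and 3 of ACL.
\begin{hyp}\label{hyp:lin}
$Y_t(d)=Y_t(0)+S_td$ for $t\in\{1,2\}$.
\end{hyp}
\begin{hyp}\label{hyp:rand}
$X\indep A$.
\end{hyp}
Assumption \ref{hyp:lin} gives
\begin{equation}\label{eq:fd}
\Delta Y=U+S_2D_2-S_1D_1=U+S_2X+\Delta S\,D_1.
\end{equation}

\paragraph{Designs and models.} The \emph{design} is the distribution of $(D_1,D_2)$. It is fixed throughout, has finite second moments, and satisfies $V(X)>0$. A \emph{model} is a joint distribution of treatments and potential outcomes with that design, in which Assumptions \ref{hyp:lin} and \ref{hyp:rand} hold, the $Y_t(0)$ have finite variances, and the $S_t$ are bounded. The bound may differ from one model to another. Since $X$ has the same distribution in all models, a finite mixture of models is a model. When constructing a model we only specify $(D_1,D_2,A)$, and set $Y_1(0)=-S_1D_1$, so that $(Y_1,Y_2)=(0,\Delta Y)$.

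\paragraph{Estimands.} An \emph{estimand} $\theta$ is any real function of the distribution of $(Y_1,Y_2,D_1,D_2)$. It is \emph{weakly causal} if, in every model and for all real $c\le c'$,
$$S_1,S_2\in[c,c']\text{ a.s.}\quad\Longrightarrow\quad \theta\in[c,c'].$$
Any estimand that always equals a convex combination of effects has this property. An \emph{instrument} is a square-integrable $w=w(X)$ with $E(w)=0$ and $E(wX)=1$. It defines the estimand $\beta_w=E(w\Delta Y)$. The FD coefficient $\beta$ corresponds to $w=(X-E(X))/V(X)$.

\paragraph{Notation.} Let $\mu(X)=E(\Delta Y|X)$ be the regression function. Let $Q(\cdot|x)$, $m(x)$ and $s(x)=E(|D_1-m(x)|\mid X=x)$ be the quantile function, mean and mean absolute deviation of $D_1$ given $X=x$. $Q_\zeta$ is the quantile function of a variable $\zeta$, and $\tau$ is always uniform on $(0,1)$. For integrable variables, $\zeta\le_{cx}\zeta'$ means that $E(\varphi(\zeta))\le E(\varphi(\zeta'))$ for all convex $\varphi$. Equivalently, the means are equal and $E((\zeta-t)^+)\le E((\zeta'-t)^+)$ for all $t$.

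\medskip
We use two standard results. By \citet{Strassen}, $\zeta\le_{cx}\zeta'$ if and only if the two variables can be coupled so that $E(\zeta'|\zeta)=\zeta$. By the Hardy--Littlewood inequality, $E(\psi\zeta)\le\int_0^1Q_\psi(v)Q_\zeta(v)dv$ when $\psi$ is bounded and $\zeta$ is integrable.

\section{The weights of the FD regression can vary across units.}

\paragraph{The extreme weights.} For an instrument $w$ and $v\in(0,1)$, let
$$q(v|X)=w^-Q(v|X)-w^+Q(1-v|X).$$
For almost every $v$, this is the $v$-quantile of $-wD_1$ given $X$. Let
$$H_w(v)=E(q(v|X)),\qquad B(w)=\int_0^1|H_w(v)|dv.$$
$H_w$ is nondecreasing and can be computed from the design.

\begin{thm}\label{thm:weights}
Let $w$ be an instrument.
\begin{enumerate}
\item In every model, $\omega=-E(wD_1|A)$ satisfies
$$\beta_w=E\big(\omega S_1+(1-\omega)S_2\big)\qquad\text{and}\qquad\omega\le_{cx}H_w(\tau).$$
Conversely, for any distribution of $A$ with bounded slopes and $V(U)<\infty$, and any function $h$ with $h(A)\le_{cx}H_w(\tau)$, some model has that distribution of $A$ and $\omega=h(A)$.
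\item Across models with a given distribution of $A$, the set of values of $\beta_w-E(S_2)$ is
$$\left[-\int_0^1Q_{\Delta S}(v)H_w(v)dv,\ -\int_0^1Q_{\Delta S}(1-v)H_w(v)dv\right].$$
\item Across models with $|\Delta S|\le\sigma$, the maximum of $|\beta_w-E(S_2)|$ is $\sigma B(w)$.
\item $\beta_w$ is weakly causal if and only if $0\le H_w\le1$ almost everywhere.
\end{enumerate}
\end{thm}
\textbf{Proof}\\
By \eqref{eq:fd} and Assumption \ref{hyp:rand},
\begin{equation}\label{eq:bias}
\beta_w-E(S_2)=E(wD_1\Delta S)=-E(\omega\Delta S),
\end{equation}
which is the identity in Point 1. A bounded $\psi=\psi(A)$ has quantile function $Q_\psi$ conditional on $X$. The Hardy--Littlewood inequality, applied given $X$, therefore yields
\begin{equation}\label{eq:HL}
E(\omega\psi)=E(-wD_1\psi)\le\int_0^1Q_\psi(v)H_w(v)dv.
\end{equation}
With $\psi=1\{\omega>t\}$ and $\alpha=E(\psi)$, this gives
$$E((\omega-t)^+)\le\int_{1-\alpha}^1(H_w(v)-t)dv\le E((H_w(\tau)-t)^+).$$
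Both $\omega$ and $H_w(\tau)$ have mean $-E(wD_1)$, so $\omega\le_{cx}H_w(\tau)$.

All the converse statements use one construction. Take any coupling of $A$ and $\tau$, and draw $X$ independently of $(A,\tau)$. Set $D_1=Q(1-\tau|X)$ if $w(X)>0$, and $D_1=Q(\tau|X)$ otherwise. This is a model in which $-wD_1=q(\tau|X)$, and hence
\begin{equation}\label{eq:couple}
\omega=E(H_w(\tau)|A).
\end{equation}
For Point 1, draw $A$. By Strassen's theorem, we can then draw $\zeta'$, distributed as $H_w(\tau)$, with $E(\zeta'|A)=h(A)$. Finally, draw $\tau$ from its conditional distribution given $H_w(\tau)=\zeta'$.

The bounds in Point 2 follow from \eqref{eq:bias} and \eqref{eq:HL} with $\psi=\pm\Delta S$. By \eqref{eq:couple}, they are attained by couplings with $\Delta S=Q_{\Delta S}(\tau)$ and with $\Delta S=Q_{\Delta S}(1-\tau)$. Mixtures give the values in between.

For Point 3, $|E(\omega\Delta S)|\le\sigma E|\omega|\le\sigma B(w)$, with equality in the construction if $\Delta S=\sigma\,\mathrm{sign}(H_w(\tau))$.

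For Point 4, if $0\le H_w\le 1$ then $0\le\omega\le1$ by the convex order. If $H_w<0$ on a set of positive measure, the construction with $S_1=1\{H_w(\tau)<0\}$ and $U=S_2=0$ has nonnegative effects and $\beta_w<0$. If $H_w>1$ on a set of positive measure, the same is true with $S_2=1\{H_w(\tau)>1\}$ and $U=S_1=0$. \textbf{QED.}

\paragraph{Comparison with ACL's theorem.} For the FD coefficient, \eqref{eq:bias} is \eqref{eq:acl}, and $E(\omega)=\bar\omega$.\footnote{Identity \eqref{eq:bias} and the convex-order bound do not need bounded slopes. It suffices that the expectations exist.} With random paths, $\omega$ is constant, which gives the second part of their theorem. Random paths thus produce the least dispersed weights allowed by Assumption \ref{hyp:rand}, and $H_w(\tau)$ gives the most dispersed ones. Point 4 has the following two consequences.

\begin{cor}\label{cor}
\begin{enumerate}
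\item If $D_1,D_2\in\{0,1\}$, then $\beta$ is weakly causal.
\item If $cov(X,D_1)=0$, then $\beta$ is weakly causal if and only if $s(X)=0$ a.s.\ on $\{X\ne E(X)\}$.
\end{enumerate}
\end{cor}
\textbf{Proof}\\
Let $p_j=P(X=j)$ and $e=p_1-p_{-1}$, so that $V(X)=p_1(1-e)+p_{-1}(1+e)$. The variable $-V(X)wD_1=(e-X)D_1$ equals $1+e$ if $X=-1$, equals $0$ if $X=1$, and belongs to $\{0,e\}$ if $X=0$. So $V(X)H_w(v)$ is either $p_{-1}(1+e)$ or $p_{-1}(1+e)+p_0e=p_1(1-e)$. Both lie in $[0,V(X)]$, which proves Point 1. In Point 2, $H_w$ integrates to zero, so $\beta$ is weakly causal if and only if $H_w$ is constant. As $q(\cdot|X)$ is nondecreasing, this holds if and only if $wD_1$ is degenerate given $X$. \textbf{QED.}

\section{Alternative estimands}

\subsection{Constructing observationally equivalent models}

\paragraph{Matching means.} For $\alpha\in(0,1]$, define the conditional tail means
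$$\lo_1^\alpha=\frac1\alpha\int_0^\alpha Q(v|X)dv,\qquad \up_1^\alpha=\frac1\alpha\int_{1-\alpha}^1Q(v|X)dv,$$
and let $\lo_2^\alpha=\lo_1^\alpha+X$ and $\up_2^\alpha=\up_1^\alpha+X$. The interval $[\lo_t^\alpha,\up_t^\alpha]$ contains $E(D_t|X)$ and widens as $\alpha$ decreases.

\begin{lem}\label{lem:select}
If $0\le\psi\le1$ and $E(\psi|X)=\alpha$, then $\alpha\lo_t^\alpha\le E(\psi D_t|X)\le\alpha\up_t^\alpha$. Every function of $X$ between these bounds equals $E(\psi D_t|X)$ for some binary $\psi$ with $P(\psi=1|X)=\alpha$.
\end{lem}
\textbf{Proof}\\
It suffices to treat $t=1$. Write $D_1=Q(\tau|X)$ with $\tau\indep X$. For $\alpha<1$, the upper bound follows by taking the conditional expectation of $(1\{\tau>1-\alpha\}-\psi)(D_1-Q(1-\alpha|X))\ge0$. The lower bound is symmetric, and $\alpha=1$ is trivial. For the converse, randomize between $1\{\tau>1-\alpha\}$ and $1\{\tau<\alpha\}$, with a probability that depends on $X$. \textbf{QED.}

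\paragraph{Matching distributions.} A model with $\mu=0$ has the same regression function as its mirror image, obtained by replacing $A$ with $-A$. The two have the same observable distribution if $\Delta Y$ is symmetric about zero given $(D_1,D_2)$. We create that symmetry by adding to $U$ a noise that is independent of $X$ but depends slightly on $D_1$. There is little room to do so where $s(X)$ is small, which is the reason for condition (ii) below.

\begin{lem}\label{lem:sym}
Suppose that the treatments are bounded. Consider a model in which $A$ is bounded and:
\begin{itemize}
\item[(i)] $E(\Delta Y|X)=0$;
\item[(ii)] $E(|\Delta Y-R^\circ|\mid X)\le Ks(X)$, for a constant $K$ and a bounded variable $R^\circ$ that is symmetric about zero given $X$;
\item[(iii)] there is a label $J\in\{0,1,2\}$, independent of $(D_1,D_2)$ and with $P(J=0)=P(J=1)=p>0$, such that $A$ is constant on $\{J=0\}$ and on $\{J=1\}$, with two different values of $\Delta S$.
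\end{itemize}
Then there are two models with the same distribution of $(Y_1,Y_2,D_1,D_2)$, whose effects are distributed as $(S_1,S_2)$ and as $(-S_1,-S_2)$ respectively.
\end{lem}
\textbf{Proof}\\
Write $R$ for $\Delta Y$ in the given model, and $E_x$ for the expectation given $X=x$. The constant $K$ may change from line to line. It depends on the design and on the given model, but never on $x$, $d$, $k$, $z$ or $\eta$.

\medskip\noindent
\textbf{Step 1: a slowly varying density.} Let $\phi$ be an even density whose Fourier transform is smooth and supported in $[-1/2,1/2]$. One is obtained by squaring and normalizing the inverse transform of a real, even, smooth bump supported in $[-1/4,1/4]$. Six integrations by parts in the inversion formula give, for all $k\ge0$,
$$|\phi^{(k)}(t)|\le K(1+k)^62^{-k}(1+|t|)^{-6}\le K(1+|t|)^{-6}.$$
Let $f_0(y)=\frac32(1+|y|)^{-4}$ and $f_1=\phi*f_0$. Since $(1+|t|)^{-4}\le f_0(y-t)/f_0(y)\le(1+|t|)^4$, we have $|f_1^{(k)}|\le Kf_0$ and $f_0\le Kf_1$. So for every $\eta>0$, $f(y)=\eta f_1(\eta y)$ is a bounded even density with finite variance, and
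\begin{equation}\label{eq:deriv}
|f^{(k)}|\le K\eta^kf\qquad\text{for all }k\ge0.
\end{equation}
For a power series $\Lambda(z)=\sum_k\lambda_kz^k$ with real coefficients and radius of convergence above $\eta$, let $[\Lambda]=\sum_k\lambda_kf^{(k)}$. By \eqref{eq:deriv}, this series converges absolutely and
\begin{equation}\label{eq:rules}
|[\Lambda]|\le Kf\sum_k|\lambda_k|\eta^k,\qquad \int[\Lambda](y)dy=\Lambda(0),\qquad [\Lambda](y+t)=[e^{tz}\Lambda](y).
\end{equation}
The last identity follows by expanding each $f^{(k)}(y+t)$ in its Taylor series. Inequality \eqref{eq:deriv} justifies both the expansion and the rearrangement.

\medskip\noindent
\textbf{Step 2: a quotient that is bounded uniformly in $x$.} Fix $x$, and write $m=m(x)$ and $s=s(x)$. For $j\in\{0,1\}$, let $r_j(d)$ be the value of $R$ when $(J,X,D_1)=(j,x,d)$. By (iii), $r_0(d)-r_1(d)=\gamma(x)+c(d-m)$, where $\gamma$ is bounded and $c\ne0$ does not depend on $x$. Let $\xi(d)=1\{d>m\}-P(D_1>m|X=x)$, so that
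$$E_x(\xi(D_1))=0,\qquad E_x(\xi(D_1)(D_1-m))=s/2.$$
Define two entire functions of $z\in\mathbb C$:
$$\Phi(z)=E_x\big(e^{zr_0(D_1)}\sinh(zR)\big),\qquad \Psi(z)=E_x\big(\xi(D_1)e^{z(r_0(D_1)-r_1(D_1))}\big).$$
Let $|z|\le1$. Replacing $(D_1,R)$ by $(m,R^\circ)$ in $\Phi$ changes the integrand by at most $K(|D_1-m|+|R-R^\circ|)$, and makes its expectation zero. So $|\Phi(z)|\le Ks$ by (ii). Moreover $\Phi(0)=0$, and $\Phi'(0)=0$ by (i). The maximum principle then gives
$$|\Phi(z)|\le Ks|z|^2.$$
Since $D_1$ is bounded, $E_x((D_1-m)^2)\le Ks$. A second-order expansion of the exponential therefore gives
$$|e^{-z\gamma(x)}\Psi(z)-csz/2|\le Ks|z|^2.$$
So there is $z_0\in(0,1)$, not depending on $x$, such that $|\Psi(z)|\ge s|z|/K$ for $|z|\le z_0$. Let $\Gamma=\Phi/\Psi$ if $s>0$, and $\Gamma=0$ if $s=0$. In both cases $\Gamma$ is analytic on that disc, with
$$\Psi\Gamma=\Phi,\qquad|\Gamma(z)|\le K|z|.$$

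\medskip\noindent
\textbf{Step 3: the noise.} For each $(x,d)$, let
\begin{align*}
p\Lambda_0(z;x,d)&=e^{zr_0(d)}E(\sinh(zR)|X=x,D_1=d)-\xi(d)e^{z(r_0(d)-r_1(d))}\Gamma(z),\\
p\Lambda_1(z;x,d)&=\xi(d)\Gamma(z),
\end{align*}
and let $\Lambda_2=0$. The Taylor coefficients of these functions are real, and they are measurable in $(x,d)$ because they are built from conditional moments. The functions vanish at $z=0$ and are bounded by $K$ on $|z|\le z_0$. By Step 2,
\begin{equation}\label{eq:center}
E_x(\Lambda_j(z;x,D_1))=0.
\end{equation}
Cauchy's estimates and \eqref{eq:rules} give $|[\Lambda_j]|\le Kf\sum_{k\ge1}(\eta/z_0)^k$ and $\int[\Lambda_j]=0$. Fix $\eta$ so small that $|[\Lambda_j]|\le f$ for all $(j,x,d)$. Then each $f+[\Lambda_j]$ is a density. Given $(D_1,D_2,A,J)$, draw $N$ from $f+[\Lambda_J(\cdot;X,D_1)]$, and replace $U$ by $U+N$.

Given $(X,A,J)$, $N$ has density $f$. This is clear when $J=2$. When $J\in\{0,1\}$, it follows from (iii) and \eqref{eq:center}. Therefore $N\indep(X,A)$ and $(U+N,S_1,S_2)\indep X$. We have obtained a model, and its effects are unchanged.

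\medskip\noindent
\textbf{Step 4: symmetry.} By \eqref{eq:rules}, the density of the new outcome change $R+N$ given $(X,D_1)=(x,d)$ is
$$\Big[E(e^{-zR}|x,d)+pe^{-zr_0(d)}\Lambda_0+pe^{-zr_1(d)}\Lambda_1\Big]=\Big[E(\cosh(zR)|x,d)\Big],$$
because the two terms containing $\Gamma$ cancel. At $y$, the right-hand side equals $\frac12E(f(y+R)+f(y-R)|x,d)$, which is even in $y$. So the new model and its mirror image have the same observable distribution. \textbf{QED.}

\subsection{The smallest worst-case bias}

For $\sigma>0$, let $\mathcal M_\sigma$ be the set of models with $|\Delta S|\le\sigma$. Let $\mathcal G$ be the set of functions $g$ of $X$ such that, for some $\pi\in[0,1]$,
\begin{equation}\label{eq:G}
2\int_0^\pi Q(v|X)dv-m(X)\ \le\ g\ \le\ 2\int_{1-\pi}^1Q(v|X)dv-m(X)\quad\text{a.s.}
\end{equation}
The left-hand side is convex in $\pi$ and the right-hand side is concave. Hence
$$\kappa=\sup\{k:\ u-kX\in\mathcal G\text{ for some }u\in\mathbb R\}$$
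is the value of a convex program in $(k,u,\pi)$. It depends only on the design.

\begin{thm}\label{thm:minimax}
\begin{enumerate}
\item Let $\mu$ be the regression function of a model in $\mathcal M_\sigma$. Across models in $\mathcal M_\sigma$ with that regression function, the set of values of $E(S_2)$ is
$$\Theta=\{t:\mu-u-tX\in\sigma\mathcal G\text{ for some }u\}=\bigcap_w\big[\beta_w-\sigma B(w),\ \beta_w+\sigma B(w)\big],$$
where $w$ ranges over instruments. Moreover, $\kappa=\inf_wB(w)$.
\item If the treatments are bounded, then
$$\min_\theta\ \sup_{\mathcal M_\sigma}|\theta-E(S_2)|=\sigma\kappa,$$
where the minimum is over all estimands. The midpoint of $\Theta$ attains it.
\item If the treatments are bounded, some estimand equals $E(S_2)$ in every model if and only if $\kappa=0$. This holds if and only if there are no real $\lambda$, $u$ and $k\ne0$ such that
\begin{equation}\label{eq:line}
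|\lambda m(X)-u+kX|\le s(X)\quad\text{a.s.}
\end{equation}
\end{enumerate}
\end{thm}
\textbf{Proof}\\
\emph{Point 1.} Apply Lemma \ref{lem:select} to $\psi=(1+C)/2$, the case $\pi=0$ being trivial. It shows that $\mathcal G$ is the set of functions $E(CD_1|X)$ with $C\indep X$ and $|C|\le1$, and that each of them is attained with $C\in\{-1,1\}$. In particular $\mathcal G=-\mathcal G$. In every model,
$$\mu=E(U)+E(S_2)X+E(\Delta S\,D_1|X).$$
Conversely, any $u+tX+\sigma E(CD_1|X)$ is the regression function of the model $(U,S_2,\Delta S)=(u,t,\sigma C)$. This gives the first expression for $\Theta$. By Point 3 of Theorem \ref{thm:weights}, $\Theta$ is contained in the intersection, and $\sup_{g\in\mathcal G}E(wg)=B(w)$ for every instrument.

The set $\mathcal G$ is convex and bounded in $L^2$. It is also closed: from a convergent sequence, extract a subsequence that converges a.s.\ and along which $\pi$ converges. So it is weakly compact. If $t\notin\Theta$, the line $\{\mu-tX-u:u\in\mathbb R\}$ can thus be strictly separated from $\sigma\mathcal G$. This gives a square-integrable $w(X)$ with $E(w)=0$ and
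$$E(w(\mu-tX))>\sigma\sup_{g\in\mathcal G}E(wg).$$
This inequality fails if $t$ is replaced by an element of $\Theta$, which is nonempty. So $E(wX)\ne0$. Dividing $w$ by $E(wX)$ and using $\mathcal G=-\mathcal G$, we obtain an instrument with $|\beta_w-t|>\sigma B(w)$. This proves the second expression. Taking $\mu=0$ and $\sigma=1$ shows that $\kappa=\inf_wB(w)$, and that the supremum defining $\kappa$ is attained.

\medskip\noindent
\emph{Point 2.} $\Theta$ is an interval of length at most $2\sigma\kappa$ that contains $E(S_2)$, which gives the upper bound. For the lower bound, rescale so that $\sigma=1$. Take $C\in\{-1,1\}$, independent of $X$, with $E(CD_1|X)=u-\kappa X$. Let $\lambda=E(C)$. Then
\begin{equation}\label{eq:near}
|\lambda m(X)-u+\kappa X|=|E(C(D_1-m(X))|X)|\le s(X).
\end{equation}
Set $\Delta S=C$, and complete the model as follows.
\begin{itemize}
\item If $\lambda=0$, let $(U,S_2)=(-u,\kappa)$ and $R^\circ=Cm(X)$, which is symmetric given $X$. By \eqref{eq:near}, $E(|\Delta Y-R^\circ|\mid X)\le2s(X)$.
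\item If $\lambda\ne0$, let $(U,S_2)=(-uC/\lambda,\kappa C/\lambda)$ and $R^\circ=0$. Then $\Delta Y=C(D_1-(u-\kappa X)/\lambda)$. By \eqref{eq:near}, $E(|\Delta Y|\mid X)\le(1+1/|\lambda|)s(X)$.
\end{itemize}
In both cases $E(S_2)=\kappa$, and (i) and (ii) of Lemma \ref{lem:sym} hold. Mix this model, with weight $1-2p$, with the two models $(U,S_2,\Delta S)=(0,0,\pm1)$, with weight $p\in(0,1/2)$ each. On those two components, put $R^\circ=\Delta Y=\pm D_1$. The mixture satisfies (i)--(iii). Lemma \ref{lem:sym} gives two models in $\mathcal M_1$ with the same observable distribution and with $E(S_2)=\pm(1-2p)\kappa$. Any estimand is off by at least $(1-2p)\kappa$ in one of them. Let $p\to0$.

\medskip\noindent
\emph{Point 3.} Any two models lie in a common $\mathcal M_\sigma$. So if $\kappa=0$, Point 1 shows that $\mu$ determines $E(S_2)$. If $\kappa>0$, no estimand equals $E(S_2)$ in every model by Point 2, and \eqref{eq:near} gives \eqref{eq:line}.

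It remains to show that \eqref{eq:line} implies $\kappa>0$. Changing signs, assume $k>0$. Take $\delta\in(0,1/4]$ with $\delta|\lambda|\le1/2$, and let $\pi=(1+\delta\lambda)/2\in[1/4,3/4]$. The function $\alpha\mapsto2\int_{1-\alpha}^1(Q(v|X)-m(X))dv$ is concave, vanishes at $0$ and $1$, and has maximum $s(X)$. It is thus at least $s(X)/4$ at $\pi$. So the upper bound in \eqref{eq:G} is at least $\delta\lambda m(X)+s(X)/4$. Likewise, the lower bound is at most $\delta\lambda m(X)-s(X)/4$. Hence $\delta(u-kX)\in\mathcal G$ and $\kappa\ge\delta k$. \textbf{QED.}

\paragraph{Instruments are enough in the worst case.} Since $\kappa=\inf_wB(w)$, the estimands $\beta_w$ come arbitrarily close to the bound in Point 2. For the FD coefficient, $\sigma\kappa$ is the unavoidable part of the worst-case bias and $\sigma(B(w)-\kappa)$ is the avoidable part. The two models in the proof generate identical data, so $\sigma\kappa$ is also a lower bound on the worst-case mean absolute error of any estimator, at any sample size. For a particular distribution of the data, features other than $\mu$ may still narrow $\Theta$.

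\paragraph{Other averages.} For any fixed $a$, \eqref{eq:fd} can be written
$$\Delta Y=U+(aS_1+(1-a)S_2)X+\Delta S(D_1+aX).$$
Theorem \ref{thm:minimax} therefore applies to $aE(S_1)+(1-a)E(S_2)$, once $D_1$ is replaced by $D_1+aX$.

\subsection{When does a weakly causal estimand exist?}

We now drop the bound $\sigma$. For $\alpha\in(0,1]$, $a,b\ge0$ and $u\in\mathbb R$, consider the interval
$$I(\alpha,a,b,u)=\Big[u+a\lo_2^\alpha-b\up_1^\alpha,\ \ u+a\up_2^\alpha-b\lo_1^\alpha\Big],$$
whose endpoints are functions of $X$. Let $\mathcal K$ be the set of functions of $X$ that lie a.s.\ in one such interval. As the intervals widen when $\alpha$ decreases, $\mathcal K$ is a convex cone. It depends only on the design. For each $\alpha$, membership is a system of linear inequalities in the three unknowns $(a,b,u)$.

\begin{thm}\label{thm:exist}
Suppose that the treatments are bounded. A weakly causal estimand exists if and only if $-X\notin\mathcal K$. More precisely:
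\begin{enumerate}
\item If $-X\notin\mathcal K$, then $\theta^*=\sup\{t:\mu-tX\in\mathcal K\}$ is weakly causal.
\item If $-X\in\mathcal K$, there are two models with the same distribution of $(Y_1,Y_2,D_1,D_2)$, such that $S_1,S_2\ge1$ a.s.\ in the first and $S_1,S_2\le-1$ a.s.\ in the second.
\item If $-X\notin\mathcal K$ and $X$ takes finitely many values, then $\beta_w$ is weakly causal for some instrument $w$.
\end{enumerate}
\end{thm}
\textbf{Proof}\\
\emph{Point 1.} Suppose first that $0\le S_1,S_2\le K$. Lemma \ref{lem:select} with $\psi=S_t/K$ shows that $E(S_tD_t|X)$ lies between $E(S_t)\lo_t^\alpha$ and $E(S_t)\up_t^\alpha$ for all small $\alpha$. This is trivially true if $E(S_t)=0$. So $\mu\in\mathcal K$. Now suppose that $S_1,S_2\in[c,c']$. Applying this fact to $(U,S_1-c,S_2-c)$ and to $(-U,c'-S_1,c'-S_2)$ gives
\begin{equation}\label{eq:cone}
\mu-cX\in\mathcal K,\qquad c'X-\mu\in\mathcal K.
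\end{equation}
The first inclusion gives $\theta^*\ge c$. If $\mu-tX\in\mathcal K$ for some $t>c'$, adding the second gives $-(t-c')X\in\mathcal K$, a contradiction. So $\theta^*\le c'$.

\medskip\noindent
\emph{Point 2.} Let $-X\in I(\alpha,a_0,b_0,u)$ a.s., and let $\rho=\up_1^\alpha-\lo_1^\alpha$. Each tail mean is within $s(X)/(2\alpha)$ of $m(X)$, so $\rho\le s(X)/\alpha$. Put $a=a_0+1$ and $b=b_0+1$. Then
\begin{equation}\label{eq:slack}
I:=I(\alpha,a,b,u)=I(\alpha,a_0,b_0,u)+[X-\rho,X+\rho]\supseteq[-\rho,\rho].
\end{equation}
Let $Z=u+aD_2-bD_1$. The interval $I$ has length $(a+b)\rho$ and contains both $0$ and $E(Z|X)$. Hence, for a constant $K$,
\begin{equation}\label{eq:Z}
|E(Z|X)|\le(a+b)\rho,\qquad E(|Z|\mid X)\le Ks(X).
\end{equation}
Fix $p>0$ with $4p(a+b)\le(1-2p)\alpha$, and let
$$g=-\frac{4pE(Z|X)}{(1-2p)\alpha}.$$
By \eqref{eq:slack} and \eqref{eq:Z}, $g\in I$. Lemma \ref{lem:select} then provides binary $\psi_+$ and $\psi_-$, each with conditional mean $\alpha$, such that
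$$E\big(\psi_+(u+aD_2)-\psi_-bD_1\,\big|\,X\big)=\alpha g.$$

Define a type $T\in\{-1,0,1\}$ by an independent lottery. Let $T=1$ or $T=-1$ with probability $p$ each, and let $T=\psi_+$ or $T=-\psi_-$ with probability $(1-2p)/2$ each. Then $T$ is independent of $X$ and symmetric. Set
$$(U,S_1,S_2)=1\{T=1\}(u,0,a)+1\{T=-1\}(0,b,0)+p\,(u,b,a).$$
This is a model with $S_1,S_2\ge p$ and
$$\Delta Y=1\{T=1\}(u+aD_2)-1\{T=-1\}bD_1+pZ.$$

We check the conditions of Lemma \ref{lem:sym}. Condition (i) holds because
$$E(\Delta Y|X)=2pE(Z|X)+(1-2p)\alpha g/2=0.$$
With $R^\circ=Tbm(X)$, inspecting the three types gives
$$|\Delta Y-R^\circ|\le(1+p)|Z|+b|D_1-m(X)|,$$
so (ii) follows from \eqref{eq:Z}. For (iii), let $J=0$ and $J=1$ denote the first two outcomes of the lottery, whose values of $\Delta S$ differ by $a+b$. Apply the lemma, and divide all outcomes by $p$. A weakly causal estimand would have to be at least $1$ in one of the resulting models and at most $-1$ in the other, so none exists.

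\medskip\noindent
\emph{Point 3.} Define $I(0,a,b,u)$, $\rho_0$ and $\mathcal K_0\supseteq\mathcal K$ by replacing the tail means with their limits as $\alpha\to0$. The cone $\mathcal K_0$ is the projection of a polyhedral cone, so it is closed.

Suppose that $-X\in I(0,a,b,u)$. As in \eqref{eq:slack}, $I(0,2a+1,2b+1,2u)$ then contains $[-X-\rho_0,-X+\rho_0]$. At the values of $X$ where $\rho_0>0$, it follows that $-X\in I(\alpha,2a+1,2b+1,2u)$ for all small $\alpha$. At the other values, the interval does not depend on $\alpha$. As there are finitely many values, $-X\in\mathcal K$, a contradiction.

So $-X\notin\mathcal K_0$, and separation gives $w$ with $E(wX)=1$ and $E(wg)\ge0$ for all $g\in\mathcal K_0$. As $\mathcal K_0$ contains all constants, $E(w)=0$. By \eqref{eq:cone}, $c\le\beta_w\le c'$. \textbf{QED.}

\paragraph{Interpreting the condition.} If all effects equal $-1$, then $\mu$ equals $-X$ up to a constant. The condition $-X\in\mathcal K$ says that units with nonnegative effects can produce the same regression function by sorting on $D_1$. Theorem \ref{thm:exist} shows that this is the only obstacle to weak causality, and that no other feature of the data removes it.

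\section{Application to three families of designs}

\paragraph{Changes independent of the baseline.} Let the treatments be bounded, with $X\indep D_1$ and $D_1$ not constant. The interval $I(1/2,0,b,u)$ is then nonrandom, and it covers the support of $-X$ for large $b$ and a suitable $u$. By Theorem \ref{thm:exist}, no estimand is weakly causal.

The smallest worst-case bias has a closed form. Let $\delta=E|D_1-\mathrm{median}(D_1)|$, and let $r$ be the length of the smallest interval containing the support of $X$. Here $H_w(v)=E(w^+)(Q_{D_1}(v)-Q_{D_1}(1-v))$, so $B(w)=2\delta E(w^+)$. Every instrument satisfies $1=E(wX)\le rE(w^+)$, and instruments concentrated near the two extremes of $X$ approach equality. Thus
$$\kappa=2\delta/r.$$
If $X$ is uniform, the FD coefficient has $B(w)=3\delta/r$, which is 50\% above the minimum. In the example of the introduction, $\kappa=1$, $\sigma=4$, and the bias is $-4$.

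\paragraph{Treatments that can switch between their extremes.} Suppose that $D_t\in[0,d_t]$ and that $(0,d_2)$ and $(d_1,0)$ belong to the support. As $X$ approaches $d_2$ or $-d_1$, the path $(D_1,D_2)$ approaches one of these two points. So $-X\in I(\alpha,a,b,u)$ would force $-d_2=u+ad_2$ and $d_1=u-bd_1$, which is impossible. A weakly causal estimand therefore exists.

It need not be $\beta$. Suppose that the design has a positive density on $[0,1]^2$ and that $E(X)=0$. Then $D_1$ given $X$ has support $[X^-,1-X^+]$. For the FD coefficient, $H_w$ runs from $1-E|X|/(2E(X^2))$ to $E|X|/(2E(X^2))$. So $\beta$ is weakly causal if and only if
$$E|\Delta D|\le2E\big((\Delta D)^2\big).$$
When changes are small this can fail, even if $V(D_1)=V(D_2)$ and both of ACL's weights equal $1/2$.

\paragraph{Gaussian treatments.} If the design is Gaussian with $V(D_1|X)>0$, then for the FD coefficient $H_w(\tau)$ is normal, with mean $\bar\omega$ and variance $(2/\pi)V(D_1|X)/V(X)$. By Theorem \ref{thm:weights}, $\beta$ is not weakly causal, whatever the value of $\bar\omega$.

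\section{Conclusion}

With bounded treatments and linear effects, the design determines exactly what a randomly assigned first difference guarantees. The smallest worst-case bias is $\sigma\kappa$, and a weakly causal estimand exists if and only if $-\Delta D\notin\mathcal K$. Both can be evaluated without outcome data. These are population results, and we have not studied inference on $\kappa$, $\Theta$ or $\theta^*$.

\end{document}
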